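\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\de}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The optimal conditioning of weights: Raviart--Thomas and N\'ed\'elec elements of arbitrary degree on triangles and tetrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights are degrees of freedom given by integrals of differential forms, and the conditioning of the resulting finite element matrices depends on their supports. We determine how small it can be made for the $H(\mathrm{div})$ and $H(\mathrm{curl})$ inner products, using elements of the first family of degree $r$ on shape regular, quasi-uniform simplicial meshes of size $h$. Among all conforming degrees of freedom, the best condition number has order $h^{-2}(1+\log r)+(1+\log r)^2$ for Raviart--Thomas elements in two and three dimensions, and order $h^{-2}r^2$ for N\'ed\'elec elements on tetrahedra. Both orders are attained by weights supported on finite unions of oriented simplices. If each support is a single simplex, the condition number is instead at least of order $h^{-2}r^4$, however the supports are placed and scaled. We also prove lower bounds in every dimension. For the optimal weights, adding a coarse problem of size bounded independently of $r$ reduces the conditioning to at most a power of $1+\log r$, uniformly in $h$.
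\end{abstract}

\noindent\textbf{\textit{Keywords:}} Exterior calculus, weights, Raviart--Thomas elements, N\'ed\'elec elements, conditioning, preconditioning

\noindent{\bf AMS subject classifications} 65N30, 65F35, 65F08, 65N55

\section{Introduction}

A finite element space fixes the Galerkin solution but not the linear system. The matrix is written in the basis dual to the degrees of freedom (\emph{dofs}), and at high polynomial degree different dofs give very different condition numbers. The aim of this work is to find the best order that any choice can achieve for Raviart--Thomas and N\'ed\'elec elements, and to decide whether weights achieve it.

Weights are integrals of $k$-forms over $k$-dimensional supports: values, circulations, fluxes. The supports are small simplices in the original construction \cite{RB09,CR16}, cells in \cite{BZ22}, and oriented rectifiable sets in \cite{BP25}. Bruni Bruno, Semplice and Serra-Capizzano \cite{BSS} proposed to select them by minimising the condition number of the stiffness matrix. They did so for the one-dimensional Laplacian in degrees $3$ and $4$, and indicated the conditioning of Raviart--Thomas and N\'ed\'elec elements as a target for the same programme.

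The literature on conditioning mostly analyses given bases. For scalar elements we mention \cite{OD95,Melenk}. For edge elements, Ainsworth and Coyle \cite{AC03} studied hierarchic bases on quadrilaterals and hexahedra. Bases that separate the gradients were introduced in \cite{SZ05}, and Brubeck, Farrell, Kirby and Parker \cite{BFKP} designed dofs with orthogonality properties for the whole simplicial de Rham complex. To our knowledge, the limit of such improvements was not known, even for a single tetrahedron.

We consider the bilinear form $(\de u,\de v)+(u,v)$ on the space $\PP_r^-\Lambda^k$, $1\le k\le d-1$, over a shape regular, quasi-uniform simplicial mesh of size $h\le1$ in $\R^d$, without essential boundary conditions. We call dofs \emph{conforming} when they are attached to the faces of the mesh in the usual way (Definition \ref{def:conf}). Moments are conforming, and so are the dofs dual to the standard hierarchic and Bernstein bases. With $\ell\doteq1+\log r$, our results in dimensions two and three are the following.

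\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & Raviart--Thomas, $d=2,3$ & N\'ed\'elec, $d=3$\\
\hline
best conforming dofs & $\asymp h^{-2}\ell+\ell^2$ & $\asymp h^{-2}r^2$\\
best conforming weights on chains & $\asymp h^{-2}\ell+\ell^2$ & $\asymp h^{-2}r^2$\\
any weights on single simplices & $\gtrsim h^{-2}r^4$ & $\gtrsim h^{-2}r^4$\\
our weights with a coarse correction & $\lesssim\ell^2$ & $\lesssim\ell^4$\\
\hline
\end{tabular}
\end{center}

\noindent N\'ed\'elec elements on triangles are rotated Raviart--Thomas elements and belong to the first column. Two consequences deserve mention.
\begin{itemize}
\item On tetrahedra, the dependence on the degree can be made logarithmic for face elements. For edge elements no conforming basis avoids the factor $r^2$, even after block Jacobi scaling or static condensation.
\item Moving small simplices cannot produce optimal weights. The restriction is in the shape of the supports, since finite unions of oriented simplices do reach the optimum.
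\end{itemize}
In dimension $d\ge4$ we prove lower bounds only. They depend on $d$ and $k$ only through $d-k$.

Several ideas come from iterative substructuring. Logarithmic estimates for polynomials and vertex functions of low energy go back to \cite{BCMP,PW96}, and the sharpness of logarithmic bounds for particular preconditioners is studied in \cite{BS00}. Our upper bounds for Raviart--Thomas elements are high order analogues of \cite{WTW00}. It is also known that splitting a gradient into pieces which are not gradients is the main difficulty for edge elements \cite{Toselli06,DW16}. Here an identity of Stokes type shows that \emph{every} conforming basis must split certain closed forms in this way, and gives the exact cost for $d\le3$. Redundant decompositions can be stable uniformly in the degree \cite{HW,FW24}; they are not bases, and our lower bounds do not concern them.

Section \ref{sec:fem} introduces the spaces, the dofs and the weights, and Section \ref{sec:tools} gathers estimates for polynomials. The lower bounds are proved in Section \ref{sec:lower}. Optimal weights are constructed in Section \ref{sec:opt} and preconditioned in Section \ref{sec:prec}. Section \ref{sec:end} lists what remains open.

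\section{Weights-based FEM for differential forms}\label{sec:fem}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polytope with a simplicial mesh $\mathcal T$. Each element has diameter at most $h\le1$ and contains a ball of radius $\gamma h$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\gamma$. A \emph{face} is a simplex of the mesh of any dimension, elements included, and a \emph{facet} is a face of dimension $d-1$.

We denote by $\lambda_v$ the hat function of the vertex $v$, and by $w_f$ the Whitney form of the oriented face $f$, with $\int_fw_f=1$. The trace $\tr_gw_f$ vanishes when $f\not\subset g$. The Whitney interpolant $\Pi u\doteq\sum_f(\int_fu)w_f$ commutes with $\de$.

For $r\ge1$ and $1\le k\le d-1$, let $X\doteq\PP_r^-\Lambda^k(\mathcal T)$. Its members have single valued traces, and on each element they are combinations of Whitney $k$-forms with coefficients of degree at most $r-1$. We recall from \cite{AFW06} that $\PP_{r-1}\Lambda^k\subset\PP_r^-\Lambda^k\subset\PP_r\Lambda^k$ and that the closed forms in $\PP_r^-\Lambda^k$ belong to $\PP_{r-1}\Lambda^k$. The case $k=d-1$ is the Raviart--Thomas space, and $k=1$ is the N\'ed\'elec space of the first kind.

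\subsection{The bilinear form}

Given a basis $\{\omega_i\}$ of $X$, we study the spectral condition number $\kappa_2(A)$ of the matrix
\[
A_{i,j}\doteq(\de\omega_i,\de\omega_j)_{L^2(\Omega)}+(\omega_i,\omega_j)_{L^2(\Omega)}.
\]
We dilate the mesh by $1/h$, so that from now on \emph{all elements have unit size}. Integrals of forms are unchanged. Up to a factor that does not affect $\kappa_2(A)$, the bilinear form becomes the inner product $a$ with norm
\[
\|u\|_a^2\doteq\varepsilon\|u\|^2+\|\de u\|^2,\qquad\varepsilon\doteq h^2,
\]
where $\|\cdot\|$ is the $L^2$ norm. With $\|u\|_\de^2\doteq\|u\|^2+\|\de u\|^2$ we have
\begin{equation}\label{eq:norms}
\varepsilon\|u\|_\de^2\le\|u\|_a^2\le\|u\|_\de^2 .
\end{equation}
A further subscript indicates the set on which a norm is computed.

\subsection{Conforming bases in duality}

\begin{definition}\label{def:conf}
A basis of the dual space $X^*$ is a system of conforming dofs if it is the disjoint union of sets $\Sigma_f$, indexed by the faces of dimension at least $k$, such that
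\begin{enumerate}
\item the functionals in $\Sigma_f$ depend only on $\tr_fu$;
\item for each face $g$, the functionals in $\bigcup_{f\subset g}\Sigma_f$ determine $\tr_gu$.
\end{enumerate}
\end{definition}

Let $W_f$ be the span of the dual basis functions associated with $\Sigma_f$. We obtain a geometric decomposition, as in \cite{AFW09}:
\begin{equation}\label{eq:dec}
u=\sum_fu_f,\qquad u_f\in W_f,\qquad\tr_gu_f=0\ \text{ if }f\not\subset g .
\end{equation}
The component $u_f$ depends only on $\tr_fu$. Conversely, given a direct sum $X=\bigoplus_fW_f$ with these properties, the coefficients with respect to any bases of the $W_f$ are conforming dofs.

We write $\mathbf u$ for the coefficient vector of $u$, that is, the vector of its dofs.

\begin{lemma}\label{lem:rayleigh}
\begin{enumerate}
\item For any basis, if $|\mathbf z|^2\le C\sum_j|\mathbf u_j|^2$, then $\|z\|_a^2\le C\kappa_2(A)\sum_j\|u_j\|_a^2$. In particular, every partial sum $U$ of \eqref{eq:dec} satisfies $\|U\|_a^2\le\kappa_2(A)\|u\|_a^2$.
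\item If the basis of each $W_f$ is $a$-orthonormal and $\sum_f\|u_f\|_a^2\le C_0\|u\|_a^2$ for all $u$, then the spectrum of $A$ lies in $[1/C_0,2^{d+1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $\lambda_{\min}(A)|\mathbf u|^2\le\|u\|_a^2\le\lambda_{\max}(A)|\mathbf u|^2$. In the second, $|\mathbf u|^2=\sum_f\|u_f\|_a^2$, and fewer than $2^{d+1}$ components are nonzero on each element.
\end{proof}

\subsection{Weights on simplices and on chains}

\begin{definition}
A chain is a finite union $s$ of disjoint oriented $k$-simplices contained in one element. Its weight is the functional $u\mapsto\int_su$. The weight is simplicial if $s$ is a single simplex.
\end{definition}

Simplicial weights are those of \cite{RB09,BSS}, and chains are particular rectifiable supports in the sense of \cite{BP25}. Since $k\ge1$, the sizes of the pieces of a chain are free parameters.

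\begin{proposition}\label{prop:chains}
Given conforming dofs, there is $t>0$ such that, for each $f$ and each $\sigma\in\Sigma_f$, the functional $t\sigma$ is the weight of a chain in the relative interior of $f$. These weights give the same condition number as the original dofs.
\end{proposition}

\begin{proof}
Let $Y\doteq\PP_r^-\Lambda^k(f)$. The functionals $u\mapsto u(x)(\tau)$, with $x$ interior to $f$ and $\tau$ a unit simple $k$-vector tangent to $f$, span $Y^*$. Extract a basis, given by pairs $(x_j,\tau_j)$, and perturb it so that the $x_j$ are distinct. Let $S_j$ be a $k$-simplex of unit volume and direction $\tau_j$ containing the origin. For $\alpha\in\R$ let $S_j(\alpha)\doteq x_j+|\alpha|^{1/k}S_j$, with the orientation reversed if $\alpha<0$. Then
\[
\int_{S_j(\alpha)}u=\alpha\int_{S_j}u(x_j+|\alpha|^{1/k}y)(\tau_j)\,\de y
\]
is a $C^1$ function of $\alpha$, with derivative $u(x_j)(\tau_j)$ at $0$. By the inverse function theorem, $(\alpha_j)_j\mapsto\sum_j\int_{S_j(\alpha_j)}$ maps every neighbourhood of $0$ onto a neighbourhood of $0$ in $Y^*$. For small $\alpha_j$ the simplices are disjoint and interior to $f$. There are finitely many dofs, so one small $t$ works for all of them, and $A$ is replaced by $t^{-2}A$.
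\end{proof}

\section{Polynomial tools}\label{sec:tools}

In this section $T$ is an element, and $\ell=1+\log r$.

\subsection{Inverse inequalities and peak polynomials}

For $p\in\PP_r(T)$ and $s\ge1$ we shall use the inequalities of Markov and Nikolskii, and the inverse trace inequality \cite{WH03}:
\begin{equation}\label{eq:inverse}
\|\nabla p\|_{L^\infty(T)}\lesssim r^2\|p\|_{L^\infty(T)},\qquad
\|p\|_{L^\infty(T)}\lesssim r^{2d/s}\|p\|_{L^s(T)},\qquad
\|p\|_{\partial T}\lesssim r\|p\|_T .
\end{equation}
For $d=3$, taking $s=6$ gives $\|p\|_{L^\infty(T)}\lesssim r\|p\|_{H^1(T)}$. In one variable we also use the weighted Nikolskii inequality, for an integer $1\le c\le d$:
\begin{equation}\label{eq:nik}
\max_{[0,1/2]}|p|^2\lesssim r^{2c}\int_0^{1/2}p(t)^2t^{c-1}\,\de t .
\end{equation}

With $t=\sin^2\theta$, the function $F_n(t)\doteq(\sin n\theta/(n\sin\theta))^2$ is a polynomial of degree $n-1$. It satisfies $F_n(0)=1$ and $F_n'(0)=-(n^2-1)/3$. On $[0,1]$ we have $0\le F_n\le\min\{1,(n^2t)^{-1}\}$ and, by Markov's inequality, $|F_n'|\le2n^2$. Hence $p_n\doteq F_n^{d+1}$ obeys
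\begin{equation}\label{eq:peak}
0\le p_n(t)\le\min\{1,(n^2t)^{-d-1}\},\qquad|p_n'(t)|\lesssim n^2\min\{1,(n^2t)^{-d}\}.
\end{equation}

\begin{lemma}\label{lem:peak}
For each integer $2\le c\le d$ there is a polynomial $q$ of degree at most $r-1$ with $q(0)=1$ and
\[
\int_0^1(q'^2+q^2)\,t^{c-1}\,\de t\lesssim\rho_c,\qquad\text{where }\rho_2\doteq\ell^{-1}\text{ and }\rho_c\doteq r^{4-2c}\text{ for }c\ge3 .
\]
\end{lemma}

\begin{proof}
Let $n\doteq1+\lfloor(r-1)/(d+1)\rfloor\asymp r$. For $c\ge3$ take $q=p_n$. For $c=2$ take the mean of the $p_{2^j}$ with $1\le2^j\le n$. There are $\asymp\ell$ of them, and \eqref{eq:peak} gives $|q'(t)|\lesssim\ell^{-1}\min\{t^{-1},r^2\}$ and $0\le q(t)\lesssim\ell^{-1}\log(e/t)$.
\end{proof}

\subsection{Polynomial liftings}

The upper bounds rely on four published results. Their constants do not depend on $r$.
\begin{enumerate}
\item[\textbf{L1.}] Let $d=3$. Each closed $B\in\PP_r^-\Lambda^2(T)$ equals $\de z$ for some $z\in\PP_r^-\Lambda^1(T)$ with $\|z\|_{H^1(T)}\lesssim\|B\|_T$ \cite{CM10}.
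\item[\textbf{L2.}] Let $d=3$. A continuous function $\zeta$ on $\partial T$ which is of degree at most $r$ on each facet has an extension in $\PP_r(T)$ with $H^1(T)$ norm $\lesssim\|\zeta\|_{H^{1/2}(\partial T)}$ \cite{MS97}.
\item[\textbf{L3.}] Let $d\in\{2,3\}$ and let $v$ be a $(d-1)$-form in $L^2(T)$. Suppose that $\de v$ is a polynomial of degree at most $r-1$, and that the trace of $v$ on $\partial T$ is such a polynomial on each facet. Then some $v'\in\PP_r^-\Lambda^{d-1}(T)$ has the same trace and the same exterior derivative, with $\|v'\|_T\lesssim\|v\|_T$. See \cite{BPS09} for $d=2$, and \cite{DGS12} and \cite[Appendix A]{EV20} for $d=3$.
\item[\textbf{L4.}] On a triangle $F$, the trace has a linear right inverse $L_F$ that maps continuous piecewise polynomials of degree at most $r$ into $\PP_r(F)$. It is bounded from $H^{1/2}(\partial F)$ to $H^1(F)$ and from $L^2(\partial F)$ to $H^{1/2}(F)$ \cite{AD09}. By interpolation, it is also bounded from $H^{1/4}(\partial F)$ to $H^{3/4}(F)$.
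\end{enumerate}
When $d=3$, applying \textbf{L1} to $\de u$ shows that each $u\in\PP_r^-\Lambda^1(T)$ splits as
\begin{equation}\label{eq:regular}
u=\de\phi+z,\qquad\phi\in\PP_r(T),\quad z\in\PP_r^-\Lambda^1(T),\qquad\|\phi\|_{H^1(T)}+\|z\|_{H^1(T)}\lesssim\|u\|_{\de,T}.
\end{equation}

\begin{lemma}\label{lem:potential}
Let $d=3$ and let $\Gamma$ be the union of three or four facets of $T$. If $B\in\PP_r^-\Lambda^2(T)$ is closed and has zero trace on $\Gamma$, then $B=\de y$ for some $y\in\PP_r^-\Lambda^1(T)$ with zero trace on $\Gamma$ and $\|y\|_T+\|\tr y\|_{\partial T}\lesssim\|B\|_T$.
\end{lemma}

\begin{proof}
Take $z$ from \textbf{L1}. Its trace on the simply connected surface $\Gamma$ is closed. It therefore equals $\de\zeta$, with $\zeta$ continuous, piecewise of degree at most $r$ and of zero mean, and $\|\zeta\|_{H^1(\Gamma)}\lesssim\|z\|_{\partial T}\lesssim\|B\|_T$. Extend $\zeta$ to the missing facet, if there is one, by \textbf{L4}, and then to $T$ by \textbf{L2}. The form $y\doteq z-\de\zeta$ has the required properties.
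\end{proof}

\subsection{Logarithmic estimates}

Estimates of the following kind are customary in substructuring \cite{TW05}. We prove the versions that we need. Put $\eta\doteq(2r)^{-8}$. If $Z\subset\R^n$, $n\le3$, is an affine subspace of codimension $m\in\{1,2\}$ and $0<t\le1$, then
\begin{equation}\label{eq:hardy}
\int_{\dist(x,Z)<t}q^2\lesssim t^m\log(e/t)\,\|q\|^2_{H^{m/2}(\R^n)},\qquad
\int_{\R^n}\frac{q^2}{(\dist(x,Z)+\eta)^m}\lesssim\ell^2\|q\|^2_{H^{m/2}(\R^n)} .
\end{equation}
For the first bound, apply on each $m$-plane orthogonal to $Z$ H\"older's inequality and the embedding $\|q\|^2_{L^{2s}(\R^m)}\lesssim s\|q\|^2_{H^{m/2}(\R^m)}$, with $s=\log(e/t)$. The second follows by summing over dyadic $t\ge\eta$. By Sobolev extension, both apply to functions on a simplex.

\begin{lemma}\label{lem:facet}
Let $d\in\{2,3\}$, let $F$ be a facet of $T$, and let $v\in\PP_r^-\Lambda^{d-1}(T)$. Then $|\int_Fv|\lesssim\ell^{1/2}\|v\|_{\de,T}$. Moreover, there is a closed form $B_F\in\PP_r^-\Lambda^{d-1}(T)$ with the trace of $v-\Pi v$ on $F$, zero trace on the other facets, and $\|B_F\|_T\lesssim\ell\|v\|_{\de,T}$.
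\end{lemma}

\begin{proof}
Let $F=\{\lambda_0=0\}$, $\mu\doteq\min_{i\ge1}\lambda_i$ and $\theta\doteq\mu/(\mu+\lambda_0+\eta)$. The function $\theta$ vanishes on the other facets, and
\[
|\nabla\theta|\lesssim\sum_{i\ge1}(\lambda_0+\lambda_i+\eta)^{-1},\qquad\|1-\theta\|_F\lesssim\eta^{1/2}.
\]
For $q\in H^1(T)$, Stokes' theorem and \eqref{eq:inverse} give
\[
\Bigl|\int_Fqv\Bigr|\le\Bigl|\int_T\de(\theta qv)\Bigr|+\Bigl|\int_F(1-\theta)qv\Bigr|
\lesssim\bigl(\|\theta q\|_{H^1(T)}+\eta^{1/2}r^d\|q\|_F\bigr)\|v\|_{\de,T}.
\]
Since $\|\theta\|^2_{H^1(T)}\lesssim\ell$, the choice $q=1$ proves the first claim.

For general $q$, \eqref{eq:hardy} with $m=2$ gives $\|\theta q\|_{H^1(T)}\lesssim\ell\|q\|_{H^1(T)}$. Hence $q\mapsto\int_Fq\,(v-\Pi v)$ is a functional on $H^1(T)$ of norm $\lesssim\ell\|v\|_{\de,T}$, and it vanishes on constants. The Neumann problem with this datum yields a divergence free field, that is, a closed $(d-1)$-form, with the required trace and norm. By \textbf{L3} it can be replaced by a polynomial one.
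\end{proof}

\begin{lemma}\label{lem:glue}
Let $d=3$. If $p\in\PP_r(T)$ and $e$ is an edge of $T$, then
\begin{equation}\label{eq:edge}
\|p\|_e\lesssim\ell^{1/2}\|p\|_{H^1(T)}.
\end{equation}
If $\zeta$ is continuous on $\partial T$ and of degree at most $r$ on each facet, then
\begin{equation}\label{eq:glue}
\|\zeta\|_{H^{1/2}(\partial T)}\lesssim\min\Bigl\{\sum_F\|\zeta\|_{H^{3/4}(F)},\ \ell\sum_F\|\zeta\|_{H^{1/2}(F)}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Comparing $p$ on $e$ with its values at nearby points of $T$, we obtain
\[
\|p\|_e^2\lesssim\eta^{-2}\int_{T\cap\{\dist(x,e)<\eta\}}p^2+\eta^2\|\nabla p\|^2_{L^\infty(T)} .
\]
Now \eqref{eq:hardy} and \eqref{eq:inverse} give \eqref{eq:edge}.

The first bound in \eqref{eq:glue} does not use the degree. Indeed, pieces in $H^{3/4}$ with matching traces glue boundedly to a function in $H^{3/4}(\partial T)$ \cite{Grisvard}. For the second bound we must estimate the integral of $|\zeta(x)-\zeta(y)|^2|x-y|^{-3}$ over $F\times F'$, with $F\ne F'$. By \eqref{eq:inverse} on the facets, $\zeta$ has Lipschitz constant $\lesssim r^4\|\zeta\|_{\partial T}$. The pairs with $|x-y|<\eta$ therefore contribute $\lesssim\eta r^8\|\zeta\|^2_{\partial T}$. Since $|x-y|\gtrsim\dist(x,\partial F)$, the other pairs contribute $\lesssim\sum_F\int_F\zeta^2/(\dist(x,\partial F)+\eta)$. We conclude by \eqref{eq:hardy} with $m=1$.
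\end{proof}

\section{Lower bounds for the conditioning}\label{sec:lower}

In this section the dimension $d\ge2$ is arbitrary.

\subsection{Arbitrary conforming dofs}

A face of dimension $k-1$ carries no dofs. A closed form concentrated near it must therefore be distributed among the surrounding faces. We show that the pieces cannot all be nearly closed.

\begin{theorem}\label{thm:lower}
Let $1\le k\le d-1$. For every system of conforming dofs of $X$,
\[
\kappa_2(A)\gtrsim
\begin{cases}
h^{-2}\ell+\ell^2&\text{if }d-k=1,\\
h^{-2}r^2&\text{if }d-k=2,\\
h^{-2}r^4/\ell&\text{if }d-k=3,\\
h^{-2}r^4&\text{if }d-k\ge4.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a closed form of small norm.} Fix an element $T$ and a $(k-1)$-face $g$ of $T$. Let $\Delta$ be the opposite face, with vertices $1,\dots,c$, where $c\doteq d-k+1$. With $q$ from Lemma \ref{lem:peak}, define on the whole mesh
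\[
\sigma\doteq1-\sum_{v\in g}\lambda_v,\qquad\beta\doteq q(\sigma)\,w_g,\qquad u\doteq\de\beta\in X,
\]
the sum being over the vertices of $g$. The form $u$ is supported on the boundedly many elements containing $g$. On each of them, the image of the Lebesgue measure under $\sigma$ has density $\lesssim t^{c-1}$. Since $u$ is closed, $\|u\|_a^2\lesssim\varepsilon\rho_c$.

The traces of $\beta$ and $u$ vanish on the faces that do not contain $g$, so $u_f=0$ unless $f\supset g$. Each face $f$ with $g\subset f\subset T$ and $\dim f\ge k$ contains a vertex of $\Delta$. Let $U_i$ be the sum of the $u_f$ over those such faces whose first vertex in $\Delta$ is $i$. Then $u=\sum_{i=1}^cU_i$ on $T$. By \eqref{eq:dec}, $U_i$ has zero trace on the facet $\{\lambda_i=0\}$ of $T$ and on the facets $\{\lambda_v=0\}$, $v\in g$. By Lemma \ref{lem:rayleigh},
\begin{equation}\label{eq:Ui}
\|U_i\|_a^2\lesssim\kappa_2(A)\,\varepsilon\rho_c .
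\end{equation}

\emph{Step 2: an identity for the pieces.} Let $M\doteq g\times[0,1]\times\Delta$ and define $J:M\to T$ by $J(x,t,y)\doteq(1-t)x+ty$. Let $\nu$ be the constant volume form of $\Delta$ with integral $1$. Let $\Theta_i$ be the Whitney form on $\Delta$ of the facet of $\Delta$ opposite to $i$, with the sign chosen so that $\de\Theta_i=\nu$. We regard $\nu$ and $\Theta_i$ as forms on $M$.

The boundary of $M$ consists of three parts.
\begin{itemize}
\item Where $t=1$ or $x\in\partial g$, the map $J$ takes values in the facets $\{\lambda_v=0\}$, $v\in g$. There $J^*\beta$ and $J^*U_i$ have zero trace.
\item Where $y\in\partial\Delta$, the form $\nu$ has zero trace. If $y$ is in the facet of $\Delta$ opposite to $i$, then $J^*U_i$ has zero trace. On the other facets of $\Delta$, so does $\Theta_i$.
\item Where $t=0$, the map $J$ is the projection onto $g$. There $J^*U_i$ has zero trace because $\dim g<k$, while $J^*\beta\wedge\nu$ has integral $\pm\int_g\beta=\pm1$.
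\end{itemize}
Applying Stokes' theorem to $J^*\beta\wedge\nu$ and to each $J^*U_i\wedge\Theta_i$, we obtain
\begin{equation}\label{eq:identity}
1=\Bigl|\int_MJ^*u\wedge\nu\Bigr|=\Bigl|\sum_{i=1}^c\int_MJ^*\de U_i\wedge\Theta_i\Bigr| .
\end{equation}

\emph{Step 3: size of the pieces.} The form $\Theta_i$ has degree $c-2$ in $y$. In the last integrand, $J^*\de U_i$ thus acts on the $k-1$ directions of $g$, on the direction $t$, and on exactly one direction of $\Delta$. The Jacobian of $J$ is $\asymp t^{c-1}(1-t)^{k-1}$, and $\sigma\circ J=t$. Hence \eqref{eq:identity} implies
\begin{equation}\label{eq:weighted}
1\lesssim\sum_i\int_M(|\de U_i|\circ J)\;t(1-t)^{k-1}\asymp\sum_i\int_T|\de U_i|\,\sigma^{2-c}.
\end{equation}
If $c\le3$, then $\sigma^{2-c}\in L^2(T)$, and so $\sum_i\|\de U_i\|_T^2\gtrsim1$.

If $c\ge4$, we split the integral at $t_0\doteq r^{-2}/2$. By the Cauchy--Schwarz inequality, the part $t>t_0$ is $\lesssim\|\de U_i\|_T(\int_{t_0}^1t^{3-c}\,\de t)^{1/2}$. For $t<t_0$ we apply \eqref{eq:nik} along each segment $t\mapsto J(x,t,y)$ and then integrate in $x$ and $y$. This part is $\lesssim r^ct_0^2\|\de U_i\|_T\lesssim r^{c-4}\|\de U_i\|_T$. Therefore
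\[
\sum_i\|\de U_i\|_T^2\gtrsim
\begin{cases}1&\text{if }c\le3,\\ \ell^{-1}&\text{if }c=4,\\ r^{8-2c}&\text{if }c\ge5.\end{cases}
\]
Comparison with \eqref{eq:Ui} gives all the stated bounds, except for the term $\ell^2$.

\emph{Step 4: the term $\ell^2$.} Let $c=2$ and let $F$ be the facet $\{\lambda_2=0\}$ of $T$. The form $U_1$ has the trace of $u$ on $F$ and zero trace on the other facets. Writing $q$ for $q(\sigma)$, we have
\[
qu=\tfrac12\,\de(q^2w_g)+\tfrac12\,q^2\,\de w_g .
\]
Orient $F$ so that $\int_F\de w_g=1$. Then $\int_F\de(q^2w_g)=1$, and $\int_Fq^2\,\de w_g\ge0$ because $\de w_g$ is constant. By Stokes' theorem, Lemma \ref{lem:peak}, \eqref{eq:norms} and \eqref{eq:Ui},
\[
\tfrac12\le\Bigl|\int_T\de(qU_1)\Bigr|\lesssim\|q\|_{H^1(T)}\|U_1\|_{\de,T}\lesssim\ell^{-1/2}\bigl(\kappa_2(A)/\ell\bigr)^{1/2}.
\]
Hence $\kappa_2(A)\gtrsim\ell^2$.
\end{proof}

\begin{remark}
Recombining the dofs within each $\Sigma_f$ preserves conformity. Theorem \ref{thm:lower} therefore holds after any diagonal scaling, and after block Jacobi scaling by faces. It also holds for the statically condensed matrix $S$. Indeed, make the interface functions $a$-orthogonal to the interior ones, and choose the latter $a$-orthogonal with energy $\lambda_{\max}(S)$. The corresponding dofs are conforming and have condition number $\kappa_2(S)$.
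\end{remark}

\subsection{Simplicial weights}

A simplex has a constant direction. As a result, it cannot detect a form concentrated at a vertex without detecting, at least as strongly, a closed form of the same size.

\begin{theorem}\label{thm:flat}
Let $1\le k\le d-1$. Consider any basis of $X^*$, conforming or not, made of scalar multiples of simplicial weights. Then $\kappa_2(A)\gtrsim h^{-2}r^4$.
\end{theorem}

\begin{proof}
Fix a vertex $v$, a $k$-face $f\ni v$ and an element $T_0\supset f$. Let $m\lesssim1$ be the number of neighbours $j$ of $v$, and put
\[
\sigma\doteq1-\lambda_v,\qquad\sigma_j\doteq\sigma-\tfrac12\lambda_j,\qquad\text{so that }\tfrac12\sigma\le\sigma_j\le1 .
\]
Let $n\ge1$ satisfy $m(d+1)(n-1)\le r-1$. For each set $I$ of $k$ neighbours, define
\[
u_I\doteq\bigwedge_{j\in I}p_n(\sigma_j)\,\de\sigma_j,\qquad\text{and let}\qquad z\doteq w_f\prod_jp_n(\sigma_j).
\]
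These forms belong to $X$. Each $u_I$ is closed and supported on boundedly many elements. On those that do not contain $v$ we have $\sigma=1$. Hence \eqref{eq:peak} gives $\|u_I\|_a^2\lesssim\varepsilon n^{-2d}$.

Let $S$ be a $k$-simplex with unit direction $\tau$ in an element $T$. If $v\notin T$, then $\int_Sz=0$. If $v\in T$, consider the covectors $\de\sigma_j$ for the other $d$ vertices of $T$. They are obtained from the $\de\lambda_j$ through the invertible matrix $\mathbf1\mathbf1^T-\frac12\mathrm{Id}$, so they form a uniformly nondegenerate basis. There is thus a set $I$ with $|(\bigwedge_{j\in I}\de\sigma_j)(\tau)|\gtrsim1$. Since $0\le p_n\le1$, the integrand of $\int_Su_I$ has constant sign, and
\[
\Bigl|\int_Sz\Bigr|\lesssim\int_S\prod_{j\in I}p_n(\sigma_j)\,\de\mathcal H^k\lesssim\Bigl|\int_Su_I\Bigr| .
\]
It follows that $|\mathbf z|^2\lesssim\sum_I|\mathbf u_I|^2$, whatever the scalar factors are. By Lemma \ref{lem:rayleigh},
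\begin{equation}\label{eq:flat}
\|\de z\|^2\lesssim\kappa_2(A)\,\varepsilon n^{-2d}.
\end{equation}

For $n=1$ we have $z=w_f$, so $\kappa_2(A)\gtrsim\varepsilon^{-1}$. This settles any bounded range of $r$. For large $r$ take $n\asymp r$. On $T_0$ we have $\sum_j\sigma_j=(m-\frac12)\sigma$, and thus
\[
\de z(v)=(m-\tfrac12)\,p_n'(0)\,\de\sigma\wedge w_f(v)+\de w_f .
\]
Here $w_f(v)$ is a nonzero multiple of the product of the $\de\lambda_j$ over the other $k$ vertices of $f$. Since $k<d$, we have $|\de\sigma\wedge w_f(v)|\gtrsim1$. As $|p_n'(0)|\asymp n^2$, we get $|\de z(v)|\gtrsim r^2$, and \eqref{eq:inverse} gives $\|\de z\|^2\gtrsim r^{4-2d}$. The claim follows from \eqref{eq:flat}.
\end{proof}

\section{Optimal weights}\label{sec:opt}

From now on $d\in\{2,3\}$. We call \emph{skeleton} the union of the facets. A form in $X$ is \emph{minimal} if it has the least $a$-norm among the forms of $X$ with the same trace on the skeleton. It depends linearly on that trace, and it is minimal on each element separately. We choose the spaces $W_f$ as follows.
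\begin{itemize}
\item For an element $T$, the space $W_T$ consists of the forms supported in $T$ with zero trace on $\partial T$.
\item For a facet $F$, the space $W_F$ consists of the minimal forms with zero trace on all the other facets.
\item Edges need a separate definition only when $d=3$ and $k=1$. Let $b\in\PP_r(e)$ vanish at the endpoints of the edge $e$, and extend it by zero to the other edges. Let $L_eb$ be the continuous function on the skeleton that equals $L_Fb$ on the facets $F\supset e$ and vanishes on the others. The space $W_e$ consists of the minimal forms whose trace on the skeleton is $\alpha\tr w_e+\de L_eb$, for some such $b$ and some $\alpha\in\R$.
\end{itemize}
In each case $\tr_f$ maps $W_f$ bijectively onto the forms of $\PP_r^-\Lambda^k(f)$ with zero trace on $\partial f$, and $W_f$ has zero trace on the faces not containing $f$. Subtracting components in order of increasing dimension, we obtain a decomposition \eqref{eq:dec} in which $u_f$ depends only on $\tr_fu$.

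Choose an $a$-orthonormal basis in each $W_f$. The dual dofs are conforming, and Proposition \ref{prop:chains} turns them into weights on chains. We call these the \emph{optimal weights}. In the proofs we ignore the common factor $t$.

\begin{theorem}\label{thm:main}
The matrix of the optimal weights satisfies
\[
\kappa_2(A)\asymp
\begin{cases}
h^{-2}\ell+\ell^2&\text{if }d\in\{2,3\}\text{ and }k=d-1,\\
h^{-2}r^2&\text{if }d=3\text{ and }k=1 .
\end{cases}
\]
Up to a factor depending only on $\gamma$, no conforming dofs give a smaller condition number.
\end{theorem}

The lower bounds are contained in Theorem \ref{thm:lower}. By Lemma \ref{lem:rayleigh}, it remains to bound $\sum_f\|u_f\|^2_{a,T}$ on each element $T$.

Two observations will be used in both cases. First, $u_T$ is the difference between $u$ and the other components, so only the latter need to be estimated. Second, the Whitney form $w_f$ of a $k$-face has only interior components besides $(w_f)_f$, which is the minimal form with its trace. Hence
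\begin{equation}\label{eq:whitney}
\sum_g\|(\Pi u)_g\|_{a,T}^2\lesssim\sum_{f\subset T,\ \dim f=k}\Bigl|\int_fu\Bigr|^2 .
\end{equation}

\subsection{Raviart--Thomas elements}

\begin{proof}[Proof of Theorem \ref{thm:main} for $k=d-1$]
Let $\tilde u\doteq u-\Pi u$. Lemma \ref{lem:facet} gives $\|\Pi u\|_T^2\lesssim\ell\|u\|^2_{\de,T}$, and $\de\Pi u$ is the mean of $\de u$ on $T$. By \eqref{eq:norms}, $\|\Pi u\|^2_{a,T}\lesssim\ell\|u\|_{a,T}^2$.

The closed form $B_F$ of Lemma \ref{lem:facet}, applied to $v=u$, has the same trace on $\partial T$ as $\tilde u_F$. By minimality, $\|\tilde u_F\|^2_{a,T}\le\varepsilon\|B_F\|_T^2\lesssim\ell^2\|u\|_{a,T}^2$. Thus
\begin{equation}\label{eq:RT}
\|\Pi u\|_{a,T}^2+\sum_f\|\tilde u_f\|^2_{a,T}\lesssim\ell^2\|u\|^2_{a,T}.
\end{equation}
By Lemma \ref{lem:facet} again, the right hand side of \eqref{eq:whitney} is $\lesssim\ell\|u\|^2_{\de,T}\le\varepsilon^{-1}\ell\|u\|^2_{a,T}$. Since $u_f=\tilde u_f+(\Pi u)_f$, the claim follows.
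\end{proof}

\subsection{N\'ed\'elec elements}

Let $d=3$ and $k=1$. We first reduce the problem to a scalar potential. The two alternatives in \eqref{eq:ned} below serve the conditioning and the preconditioner, respectively.

\begin{lemma}\label{lem:ned}
Let $u,u_0\in X$ satisfy $\Pi u_0=\Pi u$ and $\de u_0=\Pi\de u$, and put $\tilde u\doteq u-u_0$. On each element $T$ one can write $\tilde u=\de\psi+y$, where $\psi\in\PP_r(T)$ vanishes at the vertices, $y$ has zero trace on the edges, and
\begin{equation}\label{eq:y}
\|y\|_T+\|\tr y\|_{\partial T}\lesssim\ell\|\de u\|_T .
\end{equation}
Moreover,
\begin{equation}\label{eq:ned}
\sum_f\|\tilde u_f\|_{a,T}^2\lesssim\|\tilde u\|_{a,T}^2+\ell^2\|\de u\|_T^2
+\varepsilon\min\Bigl\{\|\psi\|^2_{H^1(\partial T)},\ \ell^2\|\psi\|^2_{H^1(T)}+\ell^2\sum_{e\subset T}\|\psi\|_e^2\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:facet} to $v=\de u$, and note that $v-\Pi v=\de\tilde u$. We obtain closed forms $B_F$, and $B_T\doteq\de\tilde u-\sum_FB_F$ is closed with zero trace on $\partial T$. All have norm $\lesssim\ell\|\de u\|_T$. Lemma \ref{lem:potential} provides potentials $y_F$, with zero trace on the facets other than $F$, and $y_T$, with zero trace on $\partial T$. Their sum $y$ has zero trace on the edges and satisfies \eqref{eq:y}.

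The form $\tilde u-y$ is closed, so it equals $\de\psi$ with $\psi\in\PP_r(T)$. Since $\Pi\tilde u=0$, the function $\psi$ has the same value at the four vertices, and we take this value to be zero.

Put $b_e\doteq\psi|_e$ and $\chi\doteq\psi-\sum_eL_eb_e$ on $\partial T$. The function $\chi$ vanishes on all edges. Let $\chi_F$ equal $\chi$ on $F$ and zero on the rest of $\partial T$. By construction, on $\partial T$,
\[
\tr\tilde u_e=\de L_eb_e,\qquad\tr\tilde u_F=\de\chi_F+\tr y_F .
\]
Extend $L_eb_e$ and $\chi_F$ by \textbf{L2}. Minimality gives
\[
\|\tilde u_e\|_{a,T}^2\lesssim\varepsilon\|L_eb_e\|^2_{H^{1/2}(\partial T)},\qquad
\|\tilde u_F\|_{a,T}^2\lesssim\varepsilon\|\chi_F\|^2_{H^{1/2}(\partial T)}+\ell^2\|\de u\|_T^2 .
\]

Extension by zero is bounded in $H^{1/4}$, so $\|b_e\|_{H^{1/4}(\partial F)}\lesssim\|\psi\|_{H^1(F)}$ for $e\subset F$. By \textbf{L4}, the $H^{3/4}$ norms of $L_eb_e$ and $\chi$ on each facet are then $\lesssim\|\psi\|_{H^1(\partial T)}$. Again by \textbf{L4}, their $H^{1/2}$ norms on each facet are $\lesssim\|\psi\|_{H^1(T)}+\sum_e\|\psi\|_e$. The two bounds in \eqref{eq:glue} now give \eqref{eq:ned}.
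\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $d=3$, $k=1$]
Put $N\doteq\|u\|_{\de,T}$. By \eqref{eq:regular} and \eqref{eq:inverse}, every segment $S\subset T$ satisfies
\begin{equation}\label{eq:segment}
\Bigl|\int_Su\Bigr|\lesssim\|\phi\|_{L^\infty(T)}+\|z\|_{L^\infty(T)}\lesssim rN .
\end{equation}
In particular, the coefficients of $\Pi u$ on $T$ are $\lesssim rN$.

Apply Lemma \ref{lem:ned} with $u_0=\Pi u$, so that $\|\tilde u\|_{a,T}\lesssim rN$. On each edge, $\psi$ is the primitive of $u-\Pi u$ that vanishes at the endpoints. Hence $|\psi|\lesssim rN$ there, by \eqref{eq:segment}. Moreover $\de\psi=u-\Pi u-y$, so the inverse trace inequality and \eqref{eq:y} give $\|\tr\de\psi\|_{\partial T}\lesssim rN$. Friedrichs' inequality on each facet yields $\|\psi\|_{H^1(\partial T)}\lesssim rN$. By \eqref{eq:whitney}, \eqref{eq:ned} and \eqref{eq:norms},
\[
\sum_f\|u_f\|^2_{a,T}\lesssim r^2N^2\le\varepsilon^{-1}r^2\|u\|_{a,T}^2 .\qedhere
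\]
\end{proof}

\section{Preconditioning}\label{sec:prec}

For the optimal weights, the factors $h^{-2}$ and $r^2$ are due to few eigenvalues, and an explicit coarse space removes them. If $k=d-1$, let $X_0$ be the space of Whitney forms. If $d=3$ and $k=1$, we add the closed forms from the proof of Theorem \ref{thm:lower}:
\[
X_0\doteq\operatorname{span}\{w_e\}_e+\operatorname{span}\{\de\beta_v\}_v,\qquad\beta_v\doteq\lambda_v\,q(1-\lambda_v),
\]
where $q$ is given by Lemma \ref{lem:peak} with $c=3$. Thus $\beta_v$ equals $1$ at $v$, vanishes at the other vertices, and $\|\beta_v\|_{H^1}\lesssim r^{-1}$. In both cases $\dim X_0$ is bounded independently of $r$.

Let the columns of $Z$ be the coefficient vectors of a basis of $X_0$, and define
\[
P^{-1}\doteq\operatorname{diag}(A)^{-1}+Z(Z^TAZ)^{-1}Z^T .
\]
For the optimal weights, $\operatorname{diag}(A)$ is a multiple of the identity.

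\begin{theorem}\label{thm:prec}
Let $A$ be the matrix of the optimal weights. Put $s=2$ if $d\in\{2,3\}$ and $k=d-1$, and $s=4$ if $d=3$ and $k=1$. Then $\kappa_2(P^{-1}A)\lesssim\ell^s$. Moreover, all but at most $\dim X_0$ eigenvalues $\lambda$ of $\operatorname{diag}(A)^{-1}A$ satisfy $\ell^{-s}\lesssim\lambda\lesssim1$.
\end{theorem}

\begin{proof}
The matrix $P^{-1}A$ represents the sum of the $a$-orthogonal projections onto $X_0$ and onto the spaces $W_f$. Its largest eigenvalue is $\lesssim1$ by Lemma \ref{lem:rayleigh}. By the additive Schwarz lemma \cite[Chapter 2]{TW05}, its smallest eigenvalue is $\gtrsim\ell^{-s}$ provided that for each $u\in X$ some $u_0\in X_0$ satisfies
\begin{equation}\label{eq:stable}
\|u_0\|_a^2+\sum_f\|(u-u_0)_f\|_a^2\lesssim\ell^s\|u\|_a^2 .
\end{equation}
The last claim of the theorem then follows by interlacing, since the projection onto $X_0$ has rank $\dim X_0$. For $k=d-1$, \eqref{eq:stable} follows from \eqref{eq:RT}. Let therefore $d=3$ and $k=1$.

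\emph{Step 1: the coarse component.} For a vertex $v$ and an edge $e\ni v$, let $\alpha_{v,e}$ be the mean over $x\in e$ of $\int_{[x,v]}u$. Choose one edge for each $v$ and call the resulting number $\alpha_v$. Define
\[
u_1\doteq\sum_v\alpha_v\,\de\beta_v,\qquad u_2\doteq\Pi(u-u_1),\qquad u_0\doteq u_1+u_2 .
\]
Then $u_0\in X_0$, $\Pi u_0=\Pi u$ and $\de u_0=\Pi\de u$.

Fix an element $T$, with the splitting \eqref{eq:regular}. Let $N$ be the norm $\|u\|_\de$ on the union of the elements that meet $T$. For $v\in e\subset T$, \eqref{eq:edge} gives
\[
|\alpha_{v,e}-\phi(v)|\lesssim\|\phi\|_e+\|z\|_e\lesssim\ell^{1/2}\|u\|_{\de,T}.
\]
This bounds $|\alpha_{v,e}-\alpha_{v,e'}|$ whenever $e$ and $e'$ lie in a common element. Since $\Omega$ is Lipschitz, any two edges at $v$ are joined by boundedly many such steps. At the vertices of $T$ we thus have
\[
|\alpha_v-\phi(v)|\lesssim\ell^{1/2}N,\qquad\text{and hence}\qquad|\alpha_v|\lesssim rN .
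\]

Put $\psi_1\doteq\phi-\sum_v\alpha_v\beta_v$ on $T$. The bound on $\beta_v$ gives $\|u_1\|_T+\|\psi_1\|_{H^1(T)}\lesssim N$, and $|\psi_1|\lesssim\ell^{1/2}N$ at the vertices. Since $u-u_1=\de\psi_1+z$, the coefficients of $u_2$ on $T$ are $\lesssim\ell^{1/2}N$. By Lemma \ref{lem:facet}, $\|\de u_0\|_T\lesssim\ell^{1/2}\|\de u\|_T$. Therefore
\begin{equation}\label{eq:u0}
\|u_0\|_{a,T}^2\lesssim\ell\,(\varepsilon N^2+\|\de u\|_T^2).
\end{equation}

\emph{Step 2: the remainder.} Let $\tilde u=u-u_0=\de\psi+y$ as in Lemma \ref{lem:ned}, and put $\psi_2\doteq\psi-\psi_1$. Then $\de\psi_2=z-u_2-y$, and $\psi_2=-\psi_1$ at the vertices. Integrating along the edges, where $y$ has zero trace, we find $|\psi_2|\lesssim\ell^{1/2}N$ on them. By \eqref{eq:y},
\[
\|\de\psi_2\|_T+\|\tr\de\psi_2\|_{\partial T}\lesssim\ell N .
\]
Friedrichs' inequality, first on the facets and then on $T$, gives $\|\psi_2\|_{H^1(T)}\lesssim\ell N$. Together with \eqref{eq:edge} for $\psi_1$, this shows that $\|\psi\|_{H^1(T)}\lesssim\ell N$ and $\|\psi\|_e\lesssim\ell^{1/2}N$.

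The second alternative in \eqref{eq:ned}, combined with \eqref{eq:u0}, now yields
\[
\|u_0\|^2_{a,T}+\sum_f\|\tilde u_f\|^2_{a,T}\lesssim\ell^4\varepsilon N^2+\ell^2\|\de u\|_T^2 .
\]
Summing over $T$ and using \eqref{eq:norms}, we obtain \eqref{eq:stable}.
\end{proof}

\section{Conclusions}\label{sec:end}

On shape regular, quasi-uniform meshes of triangles and tetrahedra, we have determined the order, jointly in $h$ and $r$, of the best conditioning that conforming dofs can give to Raviart--Thomas elements and to N\'ed\'elec elements of the first kind. The obstruction comes from closed forms concentrated at the faces of dimension $k-1$. Weights on chains attain the optimal order, and they admit a two-level preconditioner with polylogarithmic bounds. Weights on single simplices do not attain it.

Three questions remain open.
\begin{itemize}
\item We have not shown that the bounds of Theorem \ref{thm:lower} are attained for $d\ge4$, because the liftings we use are two- and three-dimensional.
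\item We do not know whether simplicial weights can reach the order $h^{-2}r^4$ of Theorem \ref{thm:flat}.
\item The optimal chains are built from local problems, but they depend on the mesh, and a chain in $f$ may have up to $\dim\PP_r^-\Lambda^k(f)$ pieces. It would be useful to know whether a bounded number of pieces suffices.
\end{itemize}

\end{document}
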